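# Sharp Population-Independent Rates for the Projection Algorithm in Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how fast the decentralized projection algorithm for aggregative games approaches a Nash equilibrium, when the error is the largest gain that any one player can obtain by deviating. We assume uniformly bounded convex strategy sets, a smooth strongly monotone price, a suitable fixed step and, if the price is nonlinear, a sufficiently large population. Uniformly in the number $N$ of players, the worst case error after $k$ rounds has order $k^{-2/3}$ for the last iterate, $k^{-3/4}$ for the best iterate and $k^{-1/2}$ for the time average. The lower bounds use a linear price and line segments in $\mathbb R^3$. With a gradient price, no quadratic cost and polytopes whose edge directions lie in a fixed finite set, as in electric vehicle charging, the error of the last iterate is $O(1/k+1/N)$, and the term $1/k$ is necessary.

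## I. INTRODUCTION

Large populations of flexible loads can be coordinated through a single broadcast signal. Each agent adjusts its plan to the current price, an aggregator averages the plans, and the exchange is repeated. With millions of agents, the number of rounds that can be afforded is far smaller than the population. A useful guarantee must therefore be independent of the population size. It should also cover every agent, since a profile is an $\varepsilon$-Nash equilibrium only if nobody can gain more than $\varepsilon$.

Mean field methods [2], [3] lead to $O(1/N)$-Nash equilibria of games with $N$ players. Paccagnan, Kamgarpour and Lygeros [1] showed that a projection algorithm with the same information structure reaches the exact Nash equilibrium (NE). For symmetric affine prices they proved that its step need not shrink with $N$, even without a quadratic term in the costs, and they observed fast exponential convergence with $10^7$ plug-in electric vehicles (PEVs). Without the quadratic term, however, their contraction factor is $1-\Theta(1/N)$. This leaves open what the algorithm guarantees after $k\ll N$ rounds.

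Related algorithms handle coupling constraints [4] and communication graphs [5]. In general monotone problems, the last iterate of the extragradient method has the tight rate $k^{-1/2}$, against $1/k$ for its time average [6], [7]. Last iterate bounds are also known for cocoercive games [8] and, under semi-bandit feedback, for symmetric congestion games [9]. With a smooth convex potential, the residual of the projection algorithm is $O(1/k)$, see e.g. [10]. The bounds in [6]–[8], [10] control a sum or a Euclidean norm over the players. Applied directly to a single player, the best of them gives $O(\sqrt N/k)$, which says nothing for $k\le\sqrt N$. To our knowledge, the population-independent rate for the worst off player has not been determined.

We make three contributions. First, for bounded strategy sets and strongly monotone prices (Assumption 1) and an admissible fixed step (Definition 2), we prove the following bounds. Their constants depend on neither the population nor the dimension, and no potential is required.

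| Gain from deviating | Rate |
|---|---|
| root mean square over players, last iterate | $k^{-1}$ |
| worst player, best of the first $k$ iterates | $k^{-3/4}$ |
| worst player, last iterate | $k^{-2/3}$ |
| worst player, time average | $k^{-1/2}$ |

Second, we construct games, depending on $k$, which show that all four exponents are optimal. Thus averaging makes the guarantee worse, in contrast with [6]. We also find that settling at the mean field accuracy $1/N$ takes $\Theta(N\log N)$ rounds in the worst case. Third, we show that the charging model of [1] does better: accuracy $O(1/N)$ is reached in $N$ rounds. Even there, the rate $1/k$ cannot be improved uniformly in $N$.

Section II introduces the game and the tools. Section III proves the matching bounds, Section IV treats vehicle charging, and Section V concludes.

*Notation*

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^m$ and the induced matrix norm. For $u,v\in(\mathbb R^m)^N$,
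$$\bar u=\frac1N\sum_i u_i,\qquad \langle u,v\rangle=\frac1N\sum_i u_i^\top v_i,\qquad \|u\|^2=\langle u,u\rangle .$$
An $m\times m$ matrix acts on such vectors block by block. The relation $a\lesssim b$ means $a\le Ab$, where $A$ depends only on the quantities $\mu,L,\gamma,\eta$ introduced below and on an upper bound for $|Q|$.

## II. AGGREGATIVE GAMES AND NASH GAPS

### A. Game formulation

As in [1], player $i$ selects $x_i\in K_i$ and pays
$$J_i(x)=x_i^\top Qx_i+g(\bar x)^\top x_i. \tag{1}$$
Let $K=\prod_iK_i$.

**Assumption 1:** Each $K_i$ is a nonempty closed convex subset of the unit ball of $\mathbb R^m$, and $Q$ is symmetric positive semidefinite. The price $g:\mathbb R^m\to\mathbb R^m$ is differentiable and, for some $\mu>0$ and all $v,z,z'$,
$$v^\top Dg(z)v\ge\mu|v|^2,\qquad |Dg(z)|\le L,\qquad |Dg(z)-Dg(z')|\le M|z-z'|.$$
Finally, $N\ge (M/\mu)^2$.

The unit radius is a choice of units. The affine prices $g(z)=2(Cz+c)$ of [1], with $C\succ0$ not necessarily symmetric, have $M=0$, so every $N$ is allowed. For nonlinear prices some restriction is needed even for uniqueness of the NE [11].

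**Definition 1 (Nash gap):** For $x\in K$, let
$$\varepsilon_i(x)=J_i(x)-\min_{u\in K_i}J_i(u,x_{-i}),$$
$$\varepsilon(x)=\max_i\varepsilon_i(x),\qquad \varepsilon_{\rm rms}(x)=\Big(\frac1N\sum_i\varepsilon_i(x)^2\Big)^{1/2}.$$

The gradient of $J_i$ with respect to $x_i$ is
$$T_i(x)=2Qx_i+g(\bar x)+\tfrac1N Dg(\bar x)^\top x_i .$$
From any $x^0\in K$, the algorithm of [1] broadcasts $z^k=\bar x^k$ and sets
$$x_i^{k+1}=\mathrm{Proj}_{K_i}\big[x_i^k-\gamma_kT_i(x^k)\big]. \tag{2}$$
The step is fixed, $\gamma_k=\gamma$, unless stated otherwise. We write
$$\Delta^k=x^{k+1}-x^k,\qquad \rho_k=\|\Delta^k\|,\qquad \hat x^k=\frac1k\sum_{j=1}^kx^j .$$
The optimality condition for the projection is
$$\big(T_i(x^k)+\Delta_i^k/\gamma\big)^\top(y-x_i^{k+1})\ge0\qquad\forall y\in K_i. \tag{3}$$

### B. Tools from variational inequalities

**Theorem 1 (Equilibria and variational inequalities [12]):** If $K$ is nonempty, compact and convex and $T$ is continuous, there is $x^\star\in K$ with $\langle T(x^\star),x-x^\star\rangle\ge0$ for all $x\in K$. Such points are the fixed points of (2), and there is only one if $T$ is strictly monotone. If each $J_i$ is convex in $x_i$, they are exactly the Nash equilibria.

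Our estimates use the norm defined by
$$[u]^2=2\langle u,Qu\rangle+\mu|\bar u|^2+\frac\mu N\|u\|^2 .$$

**Lemma 1:** Under Assumption 1, let $x,y\in K$, $u=x-y$ and $\Lambda=1+L/\mu$. For every $v$,
$$\langle T(x)-T(y),u\rangle\ge\tfrac12[u]^2,\qquad |\langle T(x)-T(y),v\rangle|\le\Lambda[u][v].$$

*Proof:* The difference $T_i(x)-T_i(y)$ equals
$$2Qu_i+\big(g(\bar x)-g(\bar y)\big)+\tfrac1NDg(\bar x)^\top u_i+\tfrac1N\big(Dg(\bar x)-Dg(\bar y)\big)^\top y_i .$$
Paired with $u$, the first three terms give at least $[u]^2$. Paired with $v$, they give at most $(L/\mu)[u][v]$ in absolute value, by Cauchy–Schwarz. The last term contributes at most
$$(M/N)|\bar u|\,\|v\|\le\mu|\bar u|\,\|v\|/\sqrt N$$
in absolute value. This is at most $[u][v]$, and at most $\frac12[u]^2$ when $v=u$. ∎

Varying one player at a time shows that $J_i$ is convex in $x_i$. By Theorem 1, the game has a unique NE $x^\star$. We put $z^\star=\bar x^\star$.

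**Definition 2 (Admissible step):** A step $\gamma>0$ is admissible with margin $\eta\in(0,1)$ if $\gamma|Q|\le1-\eta$ and, for all $x,y\in K$,
$$\|x-y-\gamma(T(x)-T(y))\|^2\le\|x-y\|^2-\eta\gamma[x-y]^2. \tag{4}$$

**Lemma 2:** Let Assumption 1 hold.

(i) Every positive $\gamma\le(4\Lambda^2(|Q|+\mu))^{-1}$ is admissible with margin $1/2$.

(ii) Let $g(z)=2(Cz+c)$ with $C$ symmetric, and let $\gamma_M=(|Q|+\frac{N+1}N|C|)^{-1}$ be the step bound of [1, Proposition 3]. Every positive $\gamma\le(1-\eta)\gamma_M$ is admissible with margin $\eta$.

*Proof:* (i) Since $[v]^2\le2(|Q|+\mu)\|v\|^2$, Lemma 1 gives
$$\|T(x)-T(y)\|^2\le2\Lambda^2(|Q|+\mu)[x-y]^2.$$
Expanding the square proves (4).

(ii) The Jacobian $A=2I_N\otimes Q+\frac2N(I_N+\mathbf 1\mathbf 1^\top)\otimes C$ is symmetric, with eigenvalues in $(0,2/\gamma_M]$. Hence $\|u-\gamma Au\|^2\le\|u\|^2-2\eta\gamma\langle Au,u\rangle$, and Lemma 1 gives (4).

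The bound on $\gamma|Q|$ is immediate in both cases. ∎

We also need a standard fact about sequences.

**Lemma 3:** If $a>0$ and nonnegative numbers satisfy $\delta_{j+1}\le\delta_j-a\delta_{j+1}^2$ for $0\le j<n$, then $\delta_n\le(1/a+\delta_1)/n$.

*Proof:* We may assume $\delta_n>0$. From $\delta_j\ge\delta_{j+1}(1+a\delta_{j+1})$ we get
$$\frac1{\delta_{j+1}}-\frac1{\delta_j}\ge \frac a{1+a\delta_{j+1}}\ge \frac a{1+a\delta_1}.$$
Sum over $j$. ∎

## III. RATES OF CONVERGENCE

The exponent $2/3$ balances two effects. During the last $w$ rounds the price moves by $O(\sqrt w/k)$, while a player who faces a constant price for $w$ rounds is left with a gap $O(1/w)$. The two agree at $w=k^{2/3}$. We first make this precise and then show that both effects can occur together.

### A. Upper bounds

Throughout this subsection, Assumption 1 holds and $\gamma$ is admissible with margin $\eta$.

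**Lemma 4 (Motion of the population):** The sequence $\rho_k$ is nonincreasing, and
$$\sum_{j\ge0}[x^j-x^\star]^2\le\frac4{\eta\gamma},\qquad \mu\sum_{j\ge k}|z^{j+1}-z^j|^2\le\sum_{j\ge k}[\Delta^j]^2\le\frac{\rho_k^2}{\eta\gamma}, \tag{5}$$
$$\varepsilon_{\rm rms}(x^{k+1})\le2\rho_k/\gamma. \tag{6}$$
Moreover, $\rho_{\lfloor k/2\rfloor}\lesssim k^{-1}e^{-c_0k/N}$ for $k\ge1$, where $c_0=\eta\gamma\mu/8$.

*Proof:* Projections are nonexpansive, so (4) gives
$$\|x^{j+1}-x^\star\|^2\le\|x^j-x^\star\|^2-\eta\gamma[x^j-x^\star]^2,\qquad \rho_{j+1}^2\le\rho_j^2-\eta\gamma[\Delta^j]^2. \tag{7}$$
This proves monotonicity and (5).

Let $R=T(x^{k+1})-T(x^k)-\Delta^k/\gamma$. By (4), $\|R\|\le\rho_k/\gamma$. By (3),
$$T_i(x^{k+1})^\top(x_i^{k+1}-y)\le2|R_i|\qquad\forall y\in K_i.$$
Convexity of $J_i$ now gives (6). Put $h_j=\langle T(x^\star),x^j-x^\star\rangle\ge0$. Taking $y=x_i^\star$ and using monotonicity of $T$ gives $h_{k+1}\le2\rho_k/\gamma$.

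Next, (3) at round $j$ with $y=x_i^j$, together with Lemma 1, yields
$$\rho_j^2\le-\gamma\langle T(x^j),\Delta^j\rangle\le\gamma(h_j-h_{j+1})+\gamma\Lambda[x^j-x^\star][\Delta^j].$$
Sum over $j>k$ and apply Cauchy–Schwarz and (5):
$$S_k:=\sum_{j>k}\rho_j^2\le B\rho_k,\qquad B=2+2\Lambda/\eta .$$
Thus $S_{k-1}-S_k=\rho_k^2\ge S_k^2/B^2$ and $S_1\le2B$. Lemma 3 gives $S_k\lesssim1/k$. Since $k\rho_{2k}^2\le S_k$, we obtain $\rho_k\lesssim1/(k+1)$.

Finally, (7) and $[\Delta^j]^2\ge\mu\rho_j^2/N$ imply $\rho_{j+1}\le e^{-4c_0/N}\rho_j$. Apply this between rounds $\lfloor k/4\rfloor$ and $\lfloor k/2\rfloor$. ∎

The next lemma treats price changes as gradient errors, in the manner of inexact first order methods [13].

**Lemma 5 (Response of one player):** Let $1\le w\le k$ be integers, and suppose $|z^j-z^k|\le V$ for $k-w\le j\le k$. Then
$$\varepsilon(x^k)\lesssim 1/w+V+1/N .$$

*Proof:* Fix $i$, and let
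$$\varphi(u)=u^\top Qu+g(z^k)^\top u,\qquad \delta_j=\varphi(x_i^j)-\min_{K_i}\varphi.$$
On $K_i$, the functions $\varphi$ and $J_i(\cdot,x^k_{-i})$ differ by at most $2L/N$, and they agree at $x_i^k$. Hence
$$|\varepsilon_i(x^k)-\delta_k|\le2L/N. \tag{8}$$

In the window, $|T_i(x^j)-\nabla\varphi(x_i^j)|\le\xi:=L(V+1/N)$. Write $\ell=|\Delta_i^j|$. By (3), convexity and $|I-2\gamma Q|\le1$,
$$\delta_{j+1}\le2(\ell/\gamma+\xi).$$
By (3) with $y=x_i^j$,
$$\delta_{j+1}-\delta_j\le-\ell^2/\gamma+\xi\ell+|Q|\ell^2\le-\eta\ell^2/\gamma+\xi\ell .$$
If $\delta_{j+1}>6\xi/\eta$, the first inequality forces $\ell/\gamma\ge2\xi/\eta$, and therefore
$$\delta_{j+1}\le\frac{3\ell}\gamma\le\frac6\gamma,\qquad \delta_{j+1}\le\delta_j-\frac{\eta\gamma}{18}\delta_{j+1}^2 .$$
So either $\delta_k\le6\xi/\eta$ or, by backward induction, these inequalities hold throughout the window. In the second case Lemma 3 gives $\delta_k\lesssim1/w$. ∎

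**Proposition 1 (Population-independent rates):** Under Assumption 1 and with an admissible fixed step, for every $k\ge1$:

(a) $\varepsilon_{\rm rms}(x^k)\lesssim k^{-1}e^{-c_0k/N}$;

(b) $\varepsilon(x^k)\lesssim k^{-2/3}e^{-2c_0k/(3N)}$;

(c) $\min_{1\le j\le k}\varepsilon(x^j)\lesssim k^{-3/4}$;

(d) $\varepsilon(\hat x^k)\lesssim k^{-1/2}$.

*Proof:* (a) This follows from Lemma 4, since $k-1\ge\lfloor k/2\rfloor$.

(b) Put $r=k^{-1}e^{-c_0k/N}$. If $N\le r^{-2/3}$, then (a) gives $\varepsilon(x^k)\lesssim\sqrt N r\le r^{2/3}$.

Otherwise $1/N\le r^{2/3}$. Then also $1/k\lesssim r^{2/3}$, as one sees by treating $k\ge N$ and $k<N$ separately. Take $w=\min\{\lceil r^{-2/3}\rceil,\lceil k/2\rceil\}$. By (5) and Cauchy–Schwarz, Lemma 5 applies with $V\lesssim\sqrt w\,r\lesssim r^{2/3}$. All three terms in its bound are $\lesssim r^{2/3}$.

(c) If $k$ is below an absolute constant, use (b). If $k>N^{4/3}$, then $k/N\ge k^{1/4}$ and (b) again suffices.

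In the remaining case let $w=\lceil k^{3/4}\rceil$. Between rounds $\lfloor k/2\rfloor$ and $k$ there are at least $k/(4w)$ disjoint windows of $w$ steps. By (5), on one of them $\sum|z^{j+1}-z^j|^2\lesssim w/k^3$. Apply Lemma 5 at the end of that window, with $V\lesssim wk^{-3/2}$ and $1/N\le k^{-3/4}$.

(d) Regard $\varepsilon_i$ as a function of $x_i$ and $s=\bar x-x_i/N$. It is convex in $x_i$ and $2L$-Lipschitz in $s$. Consequently
$$\varepsilon_i(\hat x^k)\le\frac1k\sum_{j=1}^k\varepsilon_i(x^j)+\frac{4L}k\sum_{j=1}^k|s^j-s^\star| .$$
The first term is $\lesssim k^{-2/3}$ by (b). Also
$$|s^j-s^\star|\le|z^j-z^\star|+\|x^j-x^\star\|/\sqrt N\lesssim[x^j-x^\star].$$
By (5) and Cauchy–Schwarz, the second term is $\lesssim k^{-1/2}$. ∎

### B. Lower bounds

All our examples have
$$Q=0,\qquad g(z)=z+d. \tag{9}$$
Here $\mu=L=1$, $M=0$ and $\gamma_M=2N/(N+1)$. We allow any prescribed steps $\gamma_j\in(0,2]$, fixed or variable, and write $t_j=\sum_{l<j}\gamma_l$.

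A player with unit *direction* $e$ and *interval* $I$ has the strategy set $\{ve:v\in I\}$. Its *slope* is $q=e^\top T_i(x)$. Iteration (2) replaces $v$ by the point of $I$ nearest to $v-\gamma_jq$. Its cost is quadratic in $v$ with second derivative $2/N$, so
$$\varepsilon_i(x)\ge\delta q-\delta^2/N\qquad\text{whenever }v-\delta\in I. \tag{10}$$
In this subsection everybody starts at the origin, and players not mentioned have the strategy set $\{0\}$.

In the first construction, two large groups move slowly and cancel each other's effect on one price. Shortly before round $k$, one group reaches the end of its segments. That price then rises, and a small third group has to catch up.

**Lemma 6 (A late price change):** Let $N\ge16$, $t=t_k\ge16$ and $4\le w\le t$. Let $k_0$ be the largest index with $W:=t-t_{k_0}\ge w$, so that $W\le3w/2$. There is a game (9) in $\mathbb R^3$, satisfying Assumption 1, in which at least $N/(16w)$ players have interval $[-1,0]$, remain at $0$ through round $k_0$, and have a common slope with
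$$\frac{t_j-t_{k_0}}{20\,t\sqrt w}\,e^{-4t/N}\le q_j\le\frac{t_j-t_{k_0}}{10\,t\sqrt w},\qquad k_0\le j\le k. \tag{11}$$

*Proof:* Set
$$\nu=1/N,\quad \alpha=1/t,\quad \beta=1/(4\sqrt w),\quad \omega=\sqrt{1-\alpha^2-\beta^2},\quad d=(0,1,0).$$
Note that $\alpha\le\beta\le1/8$. The groups are as follows, with $b_0$ chosen below.

| Group | Players | Direction | Interval | Position |
|---|---|---|---|---|
| A | $\lfloor N/5\rfloor$ for each sign | $(\pm\omega,-\alpha,\beta)$ | $[0,1]$ | $a$ |
| B | $\lfloor N/5\rfloor$ for each sign | $(\pm\omega,-\alpha,-\beta)$ | $[0,b_0]$ | $b$ |
| C | $\lceil N\beta^2\rceil\le N/5$ | $(0,0,1)$ | $[-1,0]$ | $v$ |

Groups A and B each form a share $\theta\in[0.3,0.4]$ of the population, and C forms a share $\phi\le\beta^2+\nu$. By symmetry, the members of each group have a common position. The price is $(0,P,p)$, where
$$P=1-\alpha\theta(a+b),\qquad p=\beta\theta(a-b)+\phi v .$$
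Put $F=\alpha P-\beta p-\nu a$. The slopes of A, B and C are, respectively,
$$-F,\qquad -\big(F+2\beta p+\nu(a-b)\big),\qquad q=p+\nu v .$$

*Up to round $k_0$.* First take $b_0=1$. Then $a=b$ and $v=p=q=0$, while
$$F_0=\alpha,\qquad F_{j+1}=\big(1-\gamma_j(2\theta\alpha^2+\nu)\big)F_j .$$
In particular, $a_j$ increases and $a_j\le\alpha t_j\le1$. Now set $b_0=a_{k_0}$, which does not alter the iterates through round $k_0$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$,
$$F_{k_0}\ge\alpha\exp\big(-2(\alpha^2+\nu)t_{k_0}\big).$$

*From round $k_0$ on.* We show by induction that
$$F_j\ge0,\quad q_j\ge0,\quad F_j+\beta q_j\le\alpha,\quad b_j=b_0\le a_j\le\alpha t_j .$$
Suppose this holds at $j<k$. Then $p_j=q_j-\nu v_j\ge0$, so B has nonpositive slope and stays at $b_0$. Group A advances by $\gamma_jF_j$ without leaving its interval. Group C moves down by some $D_j\in[0,\gamma_jq_j]$. Therefore
$$F_{j+1}=\big(1-\gamma_j(\theta\alpha^2+\theta\beta^2+\nu)\big)F_j+\beta\phi D_j,$$
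$$q_{j+1}=q_j+\gamma_j\beta\theta F_j-(\phi+\nu)D_j .$$
These identities show that $F+\beta q$ does not increase. With $\lambda=\beta^2+2\nu$, which satisfies $\gamma_j\lambda\le1/2$, they also give
$$F_{j+1}\ge(1-\gamma_j\lambda)F_j,\qquad q_{j+1}\ge(1-\gamma_j\lambda)q_j+\gamma_j\beta\theta F_j .$$
This closes the induction.

The upper bound in (11) follows from $q_{j+1}\le q_j+\gamma_j\beta\theta\alpha$. Iterating the last two displayed inequalities gives
$$q_j\ge\beta\theta F_{k_0}(t_j-t_{k_0})e^{-2\lambda W}\ge\alpha\beta\theta\,(t_j-t_{k_0})\,e^{-5/16-4t/N},$$
because $2\alpha^2t\le1/8$ and $2\beta^2W\le3/16$. As $\theta e^{-5/16}\ge1/5$, the lower bound follows. ∎

**Proposition 2 (Optimality of the exponents):** Let $N\ge16$, and let $\gamma_0,\dots,\gamma_{k-1}\in(0,2]$ have sum $t\ge16$. For each statement below there is a game (9) with $N$ players, whose strategy sets are segments or points in the unit ball of $\mathbb R^3$, in which it holds from $x^0=0$.

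(a) At least a fraction $t^{-2/3}/16$ of the players have
$$\varepsilon_i(x^k)\ge\tfrac1{400}\,t^{-2/3}e^{-9t/N}.$$
In particular, $\varepsilon_{\rm rms}(x^k)\ge\frac1{1600}t^{-1}e^{-9t/N}$.

(b) If $N\ge4000t$ and the step is fixed, then $\varepsilon(\hat x^k)\ge\frac1{500}t^{-1/2}$.

(c) If $N\ge4000t$, then $\varepsilon(x^j)\ge\frac1{120}t^{-3/4}$ for all $0\le j\le k$.

*Proof:* (a) Apply Lemma 6 with $w=t^{2/3}$. By (11), group C has moved by at most $W^2/(10t\sqrt w)\le9/40$, and
$$q_k\ge t^{-2/3}e^{-4t/N}/20.$$
The deviation $\delta=e^{-5t/N}/10$ is therefore feasible. It satisfies $\delta/N\le q_k/2$, because $4(t/N)e^{-t/N}\le4/e\le t^{1/3}$. By (10), each member of C gains at least $\delta q_k/2$.

(b) Apply Lemma 6 with $w=t/3$. In $\hat x^k$, the position of C is at least $-W/t\ge-1/2$. Since $T$ is affine, its slope there is
$$\frac1k\sum_{j=1}^kq_j\ge\frac{W^2e^{-4t/N}}{40\,t^2\sqrt w}\ge\frac{t^{-1/2}}{210}.$$
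Use (10) with $\delta=1/2$.

(c) We let one price drift past a sequence of indifference levels, so that some player is always catching up. Set
$$\beta=(2t)^{-1/2},\qquad h=\beta^{3/2}/14,\qquad d=(0,1,-\beta).$$
For each sign, take $\lfloor N/4\rfloor$ players with direction $(\pm\sqrt{1-\beta^2},0,\beta)$ and interval $[0,1]$. They have a common position $a$ and total share $\theta\in[0.4,0.5]$.

For each $l=-1,0,\dots,\lfloor\beta/(2h)\rfloor-1$, add one player with interval $[-1,0]$ and direction $n_l(0,\beta-lh,1)$, where $n_l\in[0.7,1]$ is the normalizing factor. There are at most $\beta/h$ of these players. Their contribution $\zeta$ to the mean satisfies
$$|\zeta|\le\beta/(hN)\le h/10,$$
since $N\ge4000t$. We also have $1/N\le\min\{h/10,\beta^2/8\}$.

The negative of the slope of the large group is
$$\beta^2(1-\theta a)-\beta\zeta_3-a/N\in[\beta^2/4,\,2\beta^2].$$
As $2\beta^2t=1$, its steps are never truncated. Hence $y_j=\beta\theta a_j$ lies in $[0,\beta/2]$, and
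$$y_{j+1}-y_j\ge\gamma_j\beta^3/10.$$
The slope of player $l$ differs from $n_l(y_j-lh)$ by at most $h/5$.

Fix $j\le k$ and take $l=\lfloor y_j/h\rfloor-1$, so that $h\le y_j-lh<2h$. While $y\le(l-1)h$, this player has negative slope and stays at $0$. The remaining rounds before $j$ have total step at most $30h/\beta^3$, and during them its slope is at most $3h$. It has therefore moved down by at most $90h^2/\beta^3<1/2$. At round $j$ its slope is at least $h/2$. By (10) with $\delta=1/2$, its gap is at least $h/5\ge t^{-3/4}/120$. ∎

For a fixed step, $t=\gamma k$, so all four exponents in Proposition 1 are optimal. For the last iterate, the dependence on $N$ is determined as well.

**Corollary 1 (Number of rounds):** Fix $\gamma\in(0,2)$. Let $k(N,\varepsilon)$ be the first round from which all iterates are $\varepsilon$-Nash, for every $N$-player game (9) satisfying Assumption 1 and every start. For $N$ large and $\varepsilon$ small, with thresholds and constants depending only on $\gamma$,
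$$k(N,\varepsilon)=\Theta\Big(N\log\Big(1+\frac{1}{N\varepsilon^{3/2}}\Big)\Big).$$
This is $\Theta(\varepsilon^{-3/2})$ for $\varepsilon\ge N^{-2/3}$, and $\Theta(N\log N)$ for $\varepsilon=1/N$.

*Proof:* For large $N$, Lemma 2(ii) gives a margin depending only on $\gamma$. The bounds of Propositions 1(b) and 2(a) both have the form $A(ke^{ak/N})^{-2/3}$, for positive constants $A,a$. Solve for $k$ using
$$(e^{ay}-1)/a\le ye^{ay}\le e^{(a+1)y}-1,\qquad y=k/N .$$
For small $\varepsilon$, the resulting $k$ satisfies $\gamma k\ge16$. ∎

**Remark 1:** The variable steps of [1] do not help. For steps in $(0,2]$ of order $j^{-1/2}$, the sum $t$ has order $\sqrt k$. Proposition 2(a) then excludes any population-independent rate better than $k^{-1/3}$.

**Remark 2:** A quadratic term, which [1] showed to be unnecessary for convergence, does improve the guarantee. Suppose $Q=0$ and a large $k$ is known in advance. Run (2) with $Q$ replaced by $qI$, where $q=3\log k/(\eta\gamma k)\le1$ and $\gamma$ is admissible for the modified game. Then (7) gives $\rho_{\lfloor k/2\rfloor}\lesssim k^{-3/2}$, so Lemma 5 applies with $w=\lceil k/2\rceil$ and $V\lesssim1/k$. The costs have changed by at most $q$. Hence the gap in the original game is $\lesssim(\log k)/k+1/N$.

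## IV. APPLICATION TO PEV CHARGING

### A. The charging game

In the model of [1], [2], vehicle $i$ distributes an energy $E_i$ over $m$ time slots:
$$K_i=\{u\in\mathbb R^m:u\ge0,\ \mathbf 1^\top u=E_i\}. \tag{12}$$
There is no quadratic cost. The price in slot $s$ is $p((z_s+d_s)/\kappa)$, where $d_s$ is the inflexible demand, $\kappa$ the capacity, and $p(r)$ is proportional to $r$ or to $r^{3/2}$.

Both prices are gradients. Suppose the $E_i$ are uniformly bounded and, for the nonlinear price, that $d_s>0$ and $N$ is large. Then Assumption 1 holds after rescaling and after modifying $p$ outside the range of feasible loads.

The examples of Proposition 2 can also be read as charging games. Map $\mathbb R^3$ isometrically onto $\mathbf 1^\perp\subset\mathbb R^4$ and translate every strategy set by $\mathbf 1$. Adding multiples of $\mathbf 1$ to the price changes neither slopes nor gaps. Each vehicle then mixes two nonnegative four-slot profiles of equal energy.

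These examples use nearly parallel segments. In contrast, all edges of the sets (12) are parallel to differences of coordinate vectors, and this remains true with individual rate limits and availability windows. More generally, polytopes $\{u:Au\le b_i\}$ with a common matrix $A$ have finitely many edge directions. We show that this property improves the exponent.

### B. Finitely many edge directions

Let $\mathcal E=-\mathcal E$ be a finite set of unit vectors in $\mathbb R^m$. In this subsection, constants may also depend on $\mathcal E$ and $m$.

We replace the potential of the price by a nearby convex function. Along each edge direction, a suitable subgradient of this function is either zero or large compared with the error of the replacement. The use of a hierarchy of subspaces is in the spirit of the boundedness results for successive projections in [14], [15].

**Lemma 7 (Rounded potential):** Let $g=\nabla f$ satisfy Assumption 1. There is a constant $\chi$ such that, for every $s>0$, some convex function $\Phi$ satisfies $f\le\Phi\le f+\chi s^2$ and has the following property. At every $z$ there are $p\in\partial\Phi(z)$ and $\sigma\ge s$ such that $|p-g(z)|\le\sigma$ and
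$$e^\top p=0\quad\text{or}\quad|e^\top p|\ge6\sigma\qquad\forall e\in\mathcal E .$$

*Proof:* Let $U$ range over the subspaces spanned by subsets of $\mathcal E$, including $\{0\}$. Choose $\vartheta\in(0,1]$ with $\mathrm{dist}(e,U)\ge\vartheta$ whenever $e\in\mathcal E\setminus U$. Put $b=8\sqrt{L/\mu}/\vartheta$ and
$$f_U(z)=\min_{u\in U}f(z+u),\qquad \Phi(z)=\max_U\Big[f_U(z)+\frac{b^{2\dim U}s^2}{2L}\Big].$$
The function $\Phi$ is convex and satisfies the stated bounds with $\chi=b^{2m}/(2L)$.

Given $z$, let $U$ attain the maximum and $u$ the corresponding minimum. Set $p=g(z+u)$ and $\sigma=b^{\dim U}s$. Then $p\perp U$, so $p$ is a subgradient of $f_U$, and hence of $\Phi$, at $z$. The standard inequality for convex functions with $L$-Lipschitz gradient, followed by comparison with the subspace $\{0\}$, gives
$$|p-g(z)|^2\le2L\big(f(z)-f_U(z)\big)\le\sigma^2 .$$

Suppose that $e\in\mathcal E\setminus U$ and $|e^\top p|<6\sigma$. Let $U'=U+\mathbb Re$. The projection of $p$ onto $U'$ has norm $|e^\top p|/\mathrm{dist}(e,U)$, so that of $g(z)$ has norm at most $7\sigma/\vartheta$. By strong convexity,
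$$f_{U'}(z)\ge f(z)-\frac{49\sigma^2}{2\mu\vartheta^2}.$$
Since $f\ge f_U$ and $b^2>1+49L/(\mu\vartheta^2)$, the subspace $U'$ gives a strictly larger value than $U$ in the definition of $\Phi(z)$. This is a contradiction. ∎

**Proposition 3 (Improved rate for charging):** Let Assumption 1 hold and the fixed step be admissible. Suppose that $Q=0$, $g=\nabla f$, and each $K_i$ is a polytope whose edges are parallel to vectors in $\mathcal E$. Then, for all $k\ge1$,
$$\varepsilon(x^k)+|z^k-z^\star|\lesssim\frac1k+\frac1N .$$

*Proof:* Let $z^\circ$ minimize $f$ over $\frac1N\sum_iK_i$, and put
$$h_j=f(z^j)-f(z^\circ)\ge\tfrac\mu2|z^j-z^\circ|^2 .$$
Fix an integer $1\le n\le N$. By Lemma 4 there is a constant $A\ge11/\gamma$ such that, for all $i$ and $j\ge n$,
$$|T_i(x^j)-g(z^{j+1})|\le L\rho_j+L/N\le s:=A/n .$$
Take $\Phi$ from Lemma 7 for this $s$. For a given $j\ge n$, take $p$ and $\sigma$ at the point $z^{j+1}$. Then $|T_i(x^j)-p|\le2\sigma$.

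Let $\pi_i=\max_{y\in K_i}p^\top(x_i^{j+1}-y)$. We claim that
$$-p^\top\Delta_i^j\ge\tfrac23\gamma s\,\pi_i. \tag{13}$$
If $\pi_i=0$, then $x_i^{j+1}$ minimizes $p^\top y$ over $K_i$, and (13) holds.

Suppose $\pi_i>0$. Every tangent cone of a polytope is generated by edge directions. Thus some $e\in\mathcal E$ is feasible at $x_i^{j+1}$ and has $e^\top p<0$, hence $e^\top p\le-6\sigma$. Applying (3) along $e$ gives $|\Delta_i^j|/\gamma\ge4\sigma$. Two further applications of (3) give
$$-p^\top\Delta_i^j\ge|\Delta_i^j|^2/\gamma-2\sigma|\Delta_i^j|\ge2\sigma|\Delta_i^j|,$$
$$\pi_i\le2\big(|\Delta_i^j|/\gamma+2\sigma\big)\le3|\Delta_i^j|/\gamma .$$
This proves (13).

Put $H_j=\Phi(z^j)-\Phi(z^\circ)$. Averaging (13) and using $p\in\partial\Phi(z^{j+1})$ twice, we obtain
$$H_j-H_{j+1}\ge-p^\top(z^{j+1}-z^j)\ge\tfrac23\gamma s\,p^\top(z^{j+1}-z^\circ)\ge\tfrac23\gamma s\,H_{j+1}.$$
Now $(1+\frac23\gamma s)^n\ge1+\frac23\gamma A\ge8$ and $|H_j-h_j|\le\chi s^2$. Therefore
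$$h_k\le\frac{h_n}8+\frac{2\chi A^2}{n^2}\qquad\text{for }1\le n\le N,\ k\ge2n. \tag{14}$$

By convexity, (8) and (6), we have $h_1\le g(z^1)^\top(z^1-z^\circ)\lesssim1$. Taking $k=2n$ in (14) gives
$$(2n)^2h_{2n}\le\tfrac12n^2h_n+8\chi A^2.$$
Hence $n^2h_n\lesssim1$ for all powers of two $n\le N$. For $k\ge2$, apply (14) with the largest power of two not exceeding $\min\{k/2,N\}$. This yields
$$|z^k-z^\circ|\lesssim1/k+1/N .$$
By (5), $z^k\to z^\star$, so $|z^\star-z^\circ|\lesssim1/N$. The bound on $|z^k-z^\star|$ follows, and Lemma 5 with $w=\lceil k/2\rceil$ gives the bound on the gap. The case $k=1$ is covered by Proposition 1(b) and boundedness. ∎

**Remark 3:** The constant in this proof grows at least exponentially with $m$, whereas those of Proposition 1 do not depend on $m$. Proposition 3 thus concerns a fixed horizon and a growing fleet.

### C. A slow fleet of identical vehicles

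The exponential decay seen in the simulations of [1] does not hold uniformly over the model, even with two slots.

**Proposition 4:** Let positive steps $\gamma_0,\dots,\gamma_{k-1}$ have sum $t\ge1$, and let $N\ge16t$. There are a game (9) with the sets (12), $m=2$ and $E_i=1$, and a start, such that for all $j\le k$,
$$\varepsilon(x^j)\ge\frac1{4t},\qquad|z^j-z^\star|\ge\frac1{12t}.$$

*Proof:* Write $x_i=(1-y_i,y_i)$, put $a=1/(4t)$, and choose $d_2-d_1=1+1/N+2a$. Then
$$\partial J_i/\partial y_i=2(a+\bar y+y_i/N)\ge2a,$$
so the NE is $y=0$. Iteration (2) subtracts $\gamma_j(a+\bar y+y_i/N)$ from $y_i$ and truncates at zero.

Start $n=\lceil N/(8t)\rceil$ vehicles at $y_i=1$ and the others at $0$, where they stay. Since $a+(n+1)/N\le1/(2t)$, the first $n$ vehicles keep $y_i\ge1/2$ through round $k$. Each of them gains at least $a$ by moving to $0$. Finally, $|z^j-z^\star|\ge\sqrt2\,n/(2N)\ge1/(12t)$. ∎

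## V. CONCLUSIONS

For bounded strategy sets and smooth strongly monotone prices, with $N$ large in the nonlinear case, the projection algorithm of [1] with an admissible step gives every player a guarantee independent of the population size. The optimal exponents are $2/3$ for the last iterate, $3/4$ for the best iterate and $1/2$ for the time average. For the charging model with a fixed horizon, the last iterate has exponent $1$ down to accuracy $O(1/N)$, and no better uniform rate is possible. We have not determined the exponents for general strategy sets in dimension two, the best dependence on the horizon in Proposition 3, or whether that proposition holds for prices that are not gradients.

## REFERENCES

[1] D. Paccagnan, M. Kamgarpour, and J. Lygeros, "On aggregative and mean field games with applications to electricity markets," *European Control Conference*, 2016.

[2] Z. Ma, D. S. Callaway, and I. A. Hiskens, "Decentralized charging control of large populations of plug-in electric vehicles," *IEEE Trans. Control Systems Technology*, vol. 21, 2013.

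[3] S. Grammatico, F. Parise, M. Colombino, and J. Lygeros, "Decentralized convergence to Nash equilibria in constrained deterministic mean field control," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[4] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour, and J. Lygeros, "Nash and Wardrop equilibria in aggregative games with coupling constraints," *IEEE Trans. Automatic Control*, vol. 64, 2019.

[5] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Operations Research*, vol. 64, 2016.

[6] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar, "Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems," *COLT*, 2020.

[7] Y. Cai, A. Oikonomou, and W. Zheng, "Finite-time last-iterate convergence for learning in multi-player games," *NeurIPS*, 2022.

[8] T. Lin, Z. Zhou, P. Mertikopoulos, and M. I. Jordan, "Finite-time last-iterate convergence for multi-agent learning in games," *ICML*, 2020.

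[9] K. Michou, M. Kontalexi, and D. Fotakis, "Last-iterate equilibrium learning in symmetric congestion games under semi-bandit feedback," arXiv:2611.34861, 2026.

[10] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case convergence rates of the proximal gradient method for composite convex minimization," *J. Optimization Theory and Applications*, vol. 178, 2018.

[11] T. Harks, "Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games," arXiv:2607.17684, 2026.

[12] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[13] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Mathematical Programming*, vol. 146, 2014.

[14] R. Aharoni, P. Duchet, and B. Wajnryb, "Successive projections on hyperplanes," *J. Mathematical Analysis and Applications*, vol. 103, 1984.

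[15] R. Meshulam, "On products of contractions," *Discrete Mathematics*, vol. 154, 1996.
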